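# Near-Maximal Hazing and an Asymptotically Geometric Basin Law for Replicator Dynamics in the Repeated Prisoner's Dilemma with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where replicator dynamics lead in the repeated Prisoner's Dilemma with restarts, in which each agent follows a sequence of $m$ actions and begins again whenever its partner acts differently. For all payoffs $T>R>P>S$, all $m$ and every discount factor $\gamma\in(0,1)$, we prove that every trajectory converges. We then draw the initial population uniformly from the simplex. As the effective horizon $L=1+\gamma+\dots+\gamma^{m-1}$ tends to infinity, the basin volumes approach an explicit geometric distribution. The $n$-th cooperative sequence in binary order attracts a fraction $(1+o(1))(\lambda/L)e^{-\lambda n/L}$ of the simplex for $n=O(L)$, where $\lambda=(T-R+P-S)/(R-P)$. The selected opening run of defections, or hazing period, therefore lasts $m-\log_2L+O(1)$ rounds in probability, although a bounded number suffices for stability. For fixed $\gamma>(T-R)/(T-P)$, the optimal stable sequence has a basin of volume $\exp(-\Theta(2^m))$. As $m\to\infty$, the long-run discounted payoff per round is $P+(R-P)\gamma^m+o(1)$ in probability. At any fixed discount factor, long strategies thus remove the entire gain from cooperation.

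## 1 Introduction

Traders, employers and software agents can often walk away from one partner and find another who knows nothing of their past. Retaliation is then a weak deterrent, because a defector need not stay to be punished. Cooperation can still be sustained if new relationships are costly, so that an established one is worth keeping.

Repeated games with restarts make this precise [2]. Agents follow a planned sequence, such as $(D,D,C,C,\dots)$, and return to its beginning when their actions disagree. The opening defections form the *hazing period*, and the prospect of repeating them protects the later cooperation. Patient agents need only a bounded hazing period. Longer ones are stable too, and they waste more of the surplus. The value of the mechanism depends on which stable sequence a population adopts.

Russell, Leung and Turrini [1] posed this question for replicator dynamics on the $2^m$ sequences of length $m$. They determined the outcome for $m=3$ under a payoff restriction, and showed that the basin of pure defection vanishes as $m\to\infty$ and $\gamma\to1$. Their simulations suggested that basin sizes are roughly geometric, that large basins belong to long hazing periods, and that the optimal sequence is rarely reached. These observations were left unproved, and the game has no potential function with which to study them. In this paper we prove asymptotic forms of all three and determine the consequences for welfare.

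**Contribution.** Our results hold for all payoffs $T>R>P>S$. Volumes and probabilities refer to the uniform distribution on the simplex, and $L=1+\gamma+\dots+\gamma^{m-1}$.

1. Every trajectory converges, for all $m$ and $\gamma$ (Theorem 3).
2. For all $m$ and $\gamma$, the probability that some surviving sequence cooperates in the first $m-j$ rounds is $O(\exp(-c2^j/L))$ (Theorem 9). For fixed $\gamma>(T-R)/(T-P)$, the optimal stable sequence has basin volume $\exp(-\Theta(2^m))$ (Corollary 10).
3. Our main result gives the asymptotic volume of individual basins as $L\to\infty$, for a family of basins that fills all but $o(1)$ of the simplex (Theorem 11). If the sequences ending in $C$ are read as binary numbers, their basins decrease geometrically at an explicit rate.
4. As $m\to\infty$, the long-run discounted payoff per round is $P+(R-P)\gamma^m+o(1)$ in probability, uniformly in $\gamma$ (Corollary 13). A population can therefore escape pure defection and gain almost nothing by doing so.

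**Paper Structure.** Section 2 reviews earlier work, and Section 3 gives the model and the results we quote. Section 4 decomposes the dynamics and proves convergence. Section 5 shows that short hazing periods are eliminated. Section 6 derives the geometric law and its consequences, and Section 7 discusses limitations.

## 2 Related Literature

Trust-building phases are a recurring feature of repeated games in which partners may separate [3, 4]. Berker and Conitzer [2] characterised optimal sequences under restarts and studied the complexity of computing them. The closest work to ours is [1], whose model we adopt. Its analysis rests on the fact that the comparison between $D^m$ and $D^{m-1}C$ does not involve the other strategies. We apply that observation after every prefix.

Panageas and Piliouras [5] proposed weighting equilibria by their basin volumes, and carried this out for several potential games. Exact basins are known for two-action coordination games [6], and explicit subsets of basins are known in larger games [7, 8]. For general two-population games, basin volumes can be noncomputable [9]. Collevecchio et al. [10] found a limiting basin profile for best-response dynamics in random ordinal potential games. In our setting the game is deterministic, and only the initial population is random.

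Several ingredients of the proofs are classical. The restriction of replicator dynamics to subgames is developed by Cressman [11], and the passage to Lotka–Volterra equations is standard [12]. Nested constructions have been used to produce integrable zero-sum replicator systems [13]. Comparison with monotone systems is used to certify convergence in [8]. The last step of our main proof is a version of the derivation of logit choice from extreme values [14].

## 3 Preliminaries

### 3.1 Repeated Prisoner's Dilemma with Restarts

The base game $B$ has row payoffs $B(C,C)=R$, $B(C,D)=S$, $B(D,C)=T$ and $B(D,D)=P$, with $T>R>P>S$. A strategy is a sequence $s\in\mathcal S=\{C,D\}^m$ whose last action repeats, so $s_i=s_m$ for $i>m$. Let $\tau(s,s')$ be the first round in which $s$ and $s'$ differ, with $\tau(s,s)=\infty$. Play restarts after that round.

For $\gamma\in(0,1)$ put $L_k=1+\gamma+\dots+\gamma^{k-1}$ and $L_\infty=1/(1-\gamma)$. The discounted payoff per round is

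$$A(s,s')=\frac1{L_\tau}\sum_{i=1}^{\tau}\gamma^{i-1}B(s_i,s_i'),\qquad\tau=\tau(s,s').\tag{1}$$

This is the matrix of [1] multiplied by $1-\gamma$. We call $L=L_m$ the *effective horizon*. It satisfies $L\le\min\{m,1/(1-\gamma)\}$, and it tends to infinity exactly when both $m\to\infty$ and $\gamma\to1$.

### 3.2 Replicator Dynamics

The population state $x$ lies in the simplex over $\mathcal S$ and follows

$$\dot x_s=x_s\big[(Ax)_s-x^\top Ax\big].\tag{2}$$

Adding a constant to a column of $A$ does not change (2), and multiplying $A$ by a positive number only rescales time. **In all proofs we normalise $P=0$**, so that $T>R>0>S$.

We write $|\mathrm{BoA}(s)|$ for the fraction of the simplex from which $x_s(t)\to1$. For $y\ge0$ let $|y|=\sum_uy_u$. Throughout, $Y$ is a vector of independent exponential variables of mean one. Since $Y/|Y|$ is uniform on the simplex, volumes are probabilities for the trajectory with $x(0)=Y/|Y|$.

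Unless stated otherwise, the positive constants $c,c',c_0,c_1,\dots$ and those implicit in $O(\cdot)$ depend only on $B$.

### 3.3 Analytical Tools

We quote three results.

**Comparison** (Kamke; see [15]). Let $K$ be a nonnegative matrix and $b\in\mathbb R$. Suppose that nonnegative functions satisfy $\dot z_u\le z_u((Kz)_u-b)$ and $\dot y_u=y_u((Ky)_u-b)$, with $z(0)\le y(0)$. Then $z\le y$ for as long as both exist.

**Pfaffian closure** (Speissegger [16]). There is an o-minimal expansion of the real field in which every antiderivative of a continuous definable function on an open interval is definable. Its definable functions are closed under arithmetic, composition and inversion, so they include $\log$ and $\exp$. By the monotonicity theorem [17], every definable real function on $(0,\infty)$ is eventually monotone.

**Concentration** (Talagrand [18], with the constants of Maurey [19]). Let $\mathcal A\subset[0,\infty)^N$ be a Borel set and $r>0$. With probability at least $1-e^{-r}/\mathbb P(Y\in\mathcal A)$, there are $y\in\mathcal A$ and $d',d''\ge0$ with

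$$|Y_u-y_u|\le d'_u+d''_u\ \text{ for all }u,\qquad\|d'\|_2\le6\sqrt r,\qquad\|d''\|_1\le9r.\tag{3}$$

The cited statement concerns symmetric exponential variables, and (3) follows by taking absolute values.

## 4 Repeated Games with Restarts: A Tree of Races

In this section we show that, after any prefix, the competition between cooperating and defecting is a race between two uncoupled systems.

For a square matrix $M$ and a nonzero vector $y\ge0$, let $y(t)$ solve

$$\dot y_u=y_u(My)_u,\qquad y(0)=y,\tag{4}$$

on its maximal interval $[0,\Theta)$. Define the *explosion rate* $F_M(y)=1/\Theta$, with $1/\infty=0$ and $F_M(0)=0$. It is homogeneous of degree one in each of $M$ and $y$. If $\Theta<\infty$, then $|y(t)|\to\infty$ as $t\to\Theta$.

**Lemma 1.** *The clock $\theta(t)=\int_0^t|y|$ maps $[0,\Theta)$ onto $[0,\infty)$. Moreover $y(t)/|y(t)|=\xi(\theta(t))$, where $\xi$ is the replicator trajectory of $M$ from $y/|y|$.*

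*Proof.* The second claim follows by differentiation. Also $|\frac d{dt}\log|y||\le|y|\max_{u,v}|M_{uv}|$. If $\theta$ were bounded, then $|y(t)|$ would be bounded above and away from zero. The upper bound would force $\Theta=\infty$, and the lower bound would then make $\theta$ unbounded. ∎

For a word $w$, let $\mathcal S_w$ be the set of sequences beginning with $w$, and let $x_w$ be their total share. Write $A^w$ and $Y^w$ for the restrictions of $A$ and $Y$ to $\mathcal S_w$.

Suppose $w$ has length less than $m$. By (1), every member of $\mathcal S_{wC}$ earns the same amount $\sigma_w$ against every member of $\mathcal S_{wD}$. The reverse payoff is also a constant, $\pi_w$. Subtracting $\pi_w$ from the columns in $\mathcal S_{wC}$ and $\sigma_w$ from those in $\mathcal S_{wD}$ turns $A^w$ into

$$\begin{pmatrix}M_C&0\\0&M_D\end{pmatrix},\qquad M_C=A^{wC}-\pi_w,\quad M_D=A^{wD}-\sigma_w,\tag{5}$$

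where constants are subtracted entrywise.

**Lemma 2.** *Let $x(0)=Y/|Y|$.*

*(a) The conditional distribution of $x(t)$ on $\mathcal S_w$ is $\xi(\int_0^tx_w)$, where $\xi$ is the replicator trajectory of $A^w$ from $Y^w/|Y^w|$.*

*(b) If $F_{M_C}(Y^{wC})<F_{M_D}(Y^{wD})$, then $x_{wC}(t)\to0$. The same holds with $C$ and $D$ exchanged.*

*Proof.* All members of $\mathcal S_w$ earn the same payoff against any given opponent outside $\mathcal S_w$. Such opponents cancel from $\frac d{dt}\log(x_s/x_{s'})$ for $s,s'\in\mathcal S_w$, which gives (a).

For (b), system (4) with the matrix (5) splits into two uncoupled systems. The second explodes while the first is still bounded. By Lemma 1, the share of $\mathcal S_{wC}$ under $\xi$ tends to zero. If $\int_0^\infty x_w=\infty$, the claim follows from (a). Otherwise $x_w$ is integrable and Lipschitz, so $x_w$ itself tends to zero. ∎

The same splitting solves the dynamics by repeated integration. This gives convergence without a potential function.

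**Theorem 3.** *For every $m$, every $\gamma\in(0,1)$ and every initial state, the solution of (2) converges. If the initial state is interior, the limit is a Nash equilibrium.*

*Proof.* We show, by downward induction on the length of $w$, that every replicator trajectory of $A^w$ is definable on $(0,\infty)$ in the Pfaffian closure. For length $m$ the trajectory is constant.

Take a shorter $w$, and consider (4) with the matrix (5). A block with zero initial mass stays zero. Consider a block $M\in\{M_C,M_D\}$ with initial mass $\rho_0>0$. Its replicator trajectory $\xi$ is definable by induction. Its solution of (4) is $\rho(\theta)\xi(\theta)$, where

$$\rho(\theta)=\rho_0\exp\int_0^\theta\xi^\top M\xi,\qquad t=\int_0^\theta\frac1\rho.$$

Both functions of $\theta$ are definable, and so is the inverse of the second. Hence the whole solution $y(t)$ is definable. So are the clock $\int_0^t|y|$ and its inverse, and Lemma 1 completes the induction.

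For the empty word, we find that each $x_s(t)$ is bounded and eventually monotone, so it converges. Limits of interior trajectories are Nash equilibria [12, Theorem 7.2.1]. ∎

## 5 Convergence to Long Hazing Periods

We now study the race that follows an unbroken run of defections. We show that the cooperating side carries a deterministic handicap, and that random fluctuations rarely overcome it unless few rounds remain.

### 5.1 Early Cooperation Carries a Handicap

Fix $1\le k<m$, and put $w=D^{k-1}$, $j=m-k$ and $N=2^j$. Index both $\mathcal S_{wD}$ and $\mathcal S_{wC}$ by the suffixes $u\in\{C,D\}^j$. Let $K$ and $K'$ be the matrices $M_D$ and $M_C$ multiplied by $L_k\gamma^{1-k}$. With $\tau=\tau(u,v)$, Appendix A gives

$$K_{uv}=-S+\frac{L_k}{L_{k+\tau}}\sum_{i=1}^\tau\gamma^iB(u_i,v_i),\qquad K'_{uv}=K_{uv}+S-T+\frac{L_k}{L_{k+\tau}}R.\tag{6}$$

Put

$$\mu=T-R-S,\qquad c_0=-S/2,\qquad c_1=T-S,\qquad\Lambda=RL_k\gamma^j.$$

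Let $\chi_u=1$ if $u$ ends in $C$, and $\chi_u=0$ otherwise. Let $\bar\tau=\min\{\tau,j\}$. For each $u$ and each $1\le i\le j$, exactly $2^{1-i}N$ words $v$ have $\bar\tau(u,v)\ge i$. Therefore

$$\sum_v\bar\tau(u,v)\le2N,\qquad\sum_v\bar\tau(u,v)^2\le6N.\tag{7}$$

**Lemma 4.** *For all $u,v$:*

*(a) $0\le K_{uv}\le c_1L_k$ and $K_{uv}+K_{vu}\ge2c_0$;*

*(b) $-c_1\le K'_{uv}\le K_{uv}-\mu$;*

*(c) $K=\Lambda\operatorname{diag}(\chi)+H$, where $0\le H_{uv}\le c_1\bar\tau(u,v)$.*

*Proof.* The sum in (6) has a negative term only if $u$ cooperates in round $\tau<\infty$, and that term is at least $S$. Hence $K_{uv}\ge0$, and at least one of $K_{uv},K_{vu}$ is at least $-S$. The sum is at most $TL_\tau$, and $L_kL_\tau/L_{k+\tau}\le\min\{L_k,\tau\}$. Thus $K_{uv}\le c_1\min\{L_k,\tau\}$. This proves (a) and the off-diagonal part of (c).

Part (b) follows from (6) and $K\ge0$. On the diagonal, the terms with $i\ge j$ contribute exactly $\Lambda\chi_u$. The earlier terms contribute between $0$ and $R(j-1)$, which completes (c). ∎

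Write $F=F_K$ from now on.

**Lemma 5.** *The function $F$ is nondecreasing in each coordinate, and*

$$\max\Big\{c_0|y|,\ \Lambda\max_u\chi_uy_u\Big\}\le F(y)\le\|Ky\|_\infty.\tag{8}$$

*Moreover, there is $c_2>0$ such that $F_{K'}(y)\le F(y)-c_2|y|$ for all $y\ge0$.*

*Proof.* Monotonicity follows by comparison. The lower bounds follow from $\frac d{dt}|y|\ge c_0|y|^2$ and $\dot y_u\ge\Lambda\chi_uy_u^2$. For the upper bound, write $y_u(t)=y_ue^{\phi_u(t)}$ with $\phi_u(t)=\int_0^t(Ky(t'))_u\,dt'$. Then $\Phi=\max_u\phi_u$ satisfies $\dot\Phi\le e^\Phi\|Ky(0)\|_\infty$ almost everywhere, so it is finite before time $1/\|Ky(0)\|_\infty$.

Now let $y\ne0$, and let $z(t)$ solve (4) for $K'$ from $y$. Put $\Theta=1/F(y)\le1/(c_0|y|)$. Since $\frac d{dt}|z|\ge-c_1|z|^2$, we have $|z(t)|\ge|y|/(1+2c_1/c_0)$ for $t\le2\Theta$, as long as $z$ exists. On that interval Lemma 4(b) gives

$$\dot z_u\le z_u\big((Kz)_u-b\big),\qquad b=\frac{\mu|y|}{1+2c_1/c_0}.$$

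The corresponding equation has the solution $e^{-bt}\,y\big((1-e^{-bt})/b\big)$, where $y(\cdot)$ solves (4) for $K$. As $(1-e^{-bt})/b\le(1/t+b/2)^{-1}$, this solution is finite whenever $1/t+b/2>F(y)$. By comparison,

$$F_{K'}(y)\le\max\{F(y)/2,\ F(y)-b/2\}.$$

The claim follows because $F(y)/2\ge c_0|y|/2$. ∎

The handicap is of order $N$. It remains to show that $F(Y)$ fluctuates by much less than $N$.

### 5.2 Concentration of the Explosion Rate

There are two regimes. When $N/L_k$ is small compared with $\log N$, the explosion is driven by single sequences that happen to start with a large share. The next lemma identifies them, and it will also give the geometric law.

**Lemma 6.** *There are absolute constants $N_0$, $c_3$ and $\kappa_0\in(0,1)$ with the following property. Let $N\ge N_0$, $\ell=\log N$ and $1\le\nu\le\kappa_0\ell$. Let $M=\operatorname{diag}(\chi)+J$, where $\chi\in\{0,1\}^N$ has $N/2$ ones and*

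$$0\le J_{uv}\le\nu\ell/N,\qquad g_u:=\sum_vJ_{uv}\le\nu.$$

*Define*

$$I_u=Y_u+g_u/2,\qquad I^*=\max_{\chi_u=1}I_u,\qquad\eta=c_3\nu^2/\ell.$$

*Call $u$ a leader if $\chi_u=1$ and $I_u\ge I^*-\eta$. Then, with probability at least $1-2N^{-2}$:*

*(a) $|F_M(Y)-I^*|\le\eta$;*

*(b) along the replicator trajectory of $M$ from $Y/|Y|$, the share of every non-leader tends to zero.*

*Proof.* All implicit constants in this proof are absolute. They remain valid when $\kappa_0$ is decreased or $N_0$ is increased. We work on the event that:

- (i) $\max_uY_u\le3\ell$ and $\max_{\chi_u=1}Y_u\ge0.9\ell$;
- (ii) the set $\mathcal U=\{u:Y_u>0.6\ell\}$ has at most $\sqrt N$ elements;
- (iii) $|(JY)_u-g_u|\le\nu/\ell$ and $\sum_vJ_{uv}Y_v^2\le3\nu$ for every $u$.

Condition (i) fails with probability at most $N^{-2}+\exp(-N^{0.1}/2)$. Since $\mathbb E|\mathcal U|=N^{0.4}$, condition (ii) fails with probability at most $(eN^{-0.1})^{\sqrt N}$. For (iii), apply Hoeffding's inequality to the variables $\min\{Y_v,3\ell\}$, whose mean is $1-N^{-3}$, and to their squares, whose mean is at most $2$. As $\sum_vJ_{uv}^2\le\nu^2\ell/N$, the probability that (i) holds and (iii) fails is at most $3N\exp(-N/(50\ell^5))$. The total is at most $2N^{-2}$ for large $N$.

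*Step 1: the background payoff is almost constant.* Let $y(t)$ solve (4) from $Y$, and let $t_*$ be the first time at which a coordinate reaches $Z=N^{1/4}$. Since $\dot y_u\ge\chi_uy_u^2$, condition (i) gives $t_*<\Theta\le1/(0.9\ell)$. Put $f_u(t)=(Jy(t))_u$ and $G_u(t)=\int_0^tf_u$. Solving the linear equation for $1/y_u$ gives

$$y_u(t)=\frac{Y_ue^{G_u(t)}}{1-\chi_uY_u\int_0^te^{G_u}}.\tag{9}$$

Suppose that all $f_u\le2\nu$ up to a time $t\le t_*$. For small $\kappa_0$ we then have $e^{G_u}\le9/8$. For $v\notin\mathcal U$ the denominator in (9) is at least $1/4$, so

$$0\le y_v(t)-Y_v=O\big((\nu Y_v+Y_v^2)/\ell\big).$$

By (iii), these coordinates change $f_u$ by $O(\nu^2/\ell)$. By (ii), those in $\mathcal U$ change it by at most $\sqrt N\,Z\,\nu\ell/N=O(\nu/\ell)$. Hence

$$f_u(t)=g_u+O(\nu^2/\ell).\tag{10}$$

For small $\kappa_0$ this is strictly below $2\nu$. By continuity, (10) and the bound $e^{G_u}\le9/8$ hold throughout $[0,t_*]$.

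*Step 2: the explosion rate.* By (10), $e^{G_u(t)}=1+g_ut+O(\nu^2t/\ell)$ for $t\le t_*$. Consequently

$$\psi_u:=\Big(\int_0^{t_*}e^{G_u}\Big)^{-1}=\frac1{t_*}-\frac{g_u}2+O(\nu^2/\ell).$$

For $\chi_u=1$, equation (9) becomes

$$y_u(t_*)=\frac{e^{G_u(t_*)}Y_u\psi_u}{\psi_u-Y_u},\qquad0<\psi_u-Y_u=\frac1{t_*}-I_u+O(\nu^2/\ell).\tag{11}$$

In particular $1/t_*\ge I^*-O(\nu^2/\ell)$.

Coordinates with $\chi_u=0$ are at most $4\ell$ at time $t_*$. So a coordinate $u_*$ that reaches $Z$ has $\chi_{u_*}=1$. It satisfies $1/\psi_{u_*}=1/Y_{u_*}-e^{G_{u_*}(t_*)}/Z$, whence $\psi_{u_*}-Y_{u_*}=O(\ell^2/Z)$. By (11),

$$1/t_*=I_{u_*}+O(\nu^2/\ell)=I^*+O(\nu^2/\ell),$$

and this is $O(\ell)$. Since $t_*<\Theta\le t_*+1/Z$, we have $F_M(Y)=1/t_*+O(\ell^2/Z)$.

We can therefore fix $c_3$ so large that (a) holds, that $u_*$ is a leader, and that $\psi_v-Y_v\ge1/\ell$ for every non-leader $v$ with $\chi_v=1$. By (11) and $\psi_v\le1/t_*$, every non-leader then has $y_v(t_*)=O(\ell^3)$.

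*Step 3: the non-leaders die out.* Decrease $\kappa_0$ so that $\nu/2+\eta<0.3\ell$. Then all leaders lie in $\mathcal U$. Let $Q(t)$ be the largest coordinate of a leader and $q(t)$ the largest coordinate of a non-leader. Almost everywhere,

$$\frac d{dt}\log Q\ge Q,\qquad\frac d{dt}\log q\le(1+\nu)q+\frac{\nu\ell}{\sqrt N}Q.$$

Thus $\frac d{dt}\log(q/Q)\le-Q/2$ whenever $(1+\nu)q<Q/4$. That condition holds at $t_*$, where $Q=Z$, so it persists. From then on $|y|\le NQ$, and Lemma 1 gives $\int_{t_*}^\Theta Q=\infty$. Hence $q/Q\to0$, which proves (b). ∎

To apply the lemma to our game, put $\omega=N/L_k$. Suppose that $N$ is large and that $1\le\omega\le\kappa\log N$, where $\kappa\le\kappa_0R/(4c_1)$. Then $\gamma^j\ge1-j/L_k\ge1/2$, so $RL_k/2\le\Lambda\le RL_k$. By Lemma 4(c) and (7), the hypotheses of Lemma 6 hold for

$$M=K/\Lambda,\qquad J=H/\Lambda,\qquad\nu=4c_1\omega/R.\tag{12}$$

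For larger $\omega$ we have no such formula for $F$, and we use a continuity estimate that does not depend on the dimension. For $a>0$ define

$$\mathcal G_a=\Big\{y\ge0:\ \Lambda\|y\|_\infty+c_1\max_u\sum_v(3/2)^{\bar\tau(u,v)}y_v\le aN\Big\}.$$

This set is closed under decreasing coordinates within the orthant. Since $i\le(3/2)^i$, its members satisfy $\|Ky\|_\infty\le aN$.

**Lemma 7.** *For all $a,\varepsilon>0$ there is $\delta=\delta(a,\varepsilon,B)>0$ such that $F(y+d)\le F(y)+\varepsilon N$ whenever $y\in\mathcal G_a$, $d\ge0$ and $\|Kd\|_\infty\le\delta N$.*

*Proof.* By homogeneity, divide $y$ and $d$ by $N$. Then $F(y)\le\|Ky\|_\infty\le a$ and $\|Kd\|_\infty\le\delta$. The case $y=0$ follows from (8). Otherwise, we must show that the solution from $y+d$ exists up to time $t_1=1/(F(y)+\varepsilon)\le1/\varepsilon$.

For $t\le t_1$,

$$F(y(t))=\big(1/F(y)-t\big)^{-1}\le a_1:=a(a+\varepsilon)/\varepsilon.$$

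By (8), $|y(t)|\le a_1/c_0$ and $\Lambda\chi_uy_u(t)\le a_1$. Define $\phi$ and $\Phi$ as in Lemma 5. The inequality $z\le e^z$ at $z=\bar\tau\log(3/2)-\Phi$ gives $\bar\tau\le3\Phi+3e^{-\Phi}(3/2)^{\bar\tau}$. Using Lemma 4(c) and $y_v(t)\le e^\Phi y_v$, we get

$$\dot\phi_u\le a_1+c_1\sum_v\bar\tau(u,v)y_v(t)\le a_1+\frac{3c_1a_1}{c_0}\Phi+3a.$$

By Grönwall's inequality, $\Phi\le a_2$ on $[0,t_1]$, where $a_2$ depends only on $a,\varepsilon,B$.

Let $\tilde\phi$ be the exponent belonging to $y+d$, and put $E(t)=\|\tilde\phi(t)-\phi(t)\|_\infty$. With coordinatewise products,

$$\frac d{dt}(\tilde\phi-\phi)=K\big((e^{\tilde\phi}-e^\phi)y\big)+K\big(e^{\tilde\phi}d\big).$$

So $E(t)\le e^{a_2+1}\int_0^t(aE+\delta)$ for as long as $E\le1$ and $t\le t_1$. If $\delta$ is small in terms of $a,a_2,\varepsilon$, Grönwall's inequality keeps $E$ below $1$ on all of $[0,t_1]$. ∎

**Proposition 8.** *For every $\varepsilon>0$ there are $c,c'>0$, depending only on $\varepsilon$ and $B$, with the following property. For all $m,k,\gamma$ there is a number $F_*$ such that*

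$$\mathbb P\big(|F(Y)-F_*|>\varepsilon N\big)\le c'e^{-cN/L_k}.$$

*Proof.* By enlarging $c'$, we may assume that $\omega=N/L_k$, and hence $N$, exceeds any constant depending on $\varepsilon$ and $B$. The constant $\kappa$ is fixed in the first case.

**Case 1: $\omega\le\kappa\log N$.** Apply Lemma 6 with (12). Outside an event of probability $2N^{-2}\le2e^{-2\omega}$,

$$|F(Y)-\Lambda I^*|\le\Lambda\eta=O(L_k\omega^2/\log N)=O(\kappa N).$$

Fix $\kappa\le\kappa_0R/(4c_1)$ so that this is at most $\varepsilon N/2$. Let $b=\log\sum_{\chi_u=1}e^{g_u/2}$. For $r>0$, a union bound and independence give, respectively,

$$\mathbb P(I^*>b+r)\le e^{-r},\qquad\mathbb P(I^*<b-r)\le\exp(-e^r)\le e^{-r}.$$

Take $F_*=\Lambda b$ and $r=\varepsilon N/(2\Lambda)\ge\varepsilon\omega/(2R)$.

**Case 2: $\omega>\kappa\log N$.** We first show that $\mathbb P(Y\in\mathcal G_a)\ge3/4$ for some $a=a(\kappa,B)$. We have $\mathbb E\,\Lambda\|Y\|_\infty\le RL_k(1+\log N)=O(N/\kappa)$.

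Group the words by their first $i-1$ letters, and let $X_i$ be the largest sum of $Y$ over a group. There are $2^{i-1}$ groups, each of size $n_i=2^{1-i}N$. Hence $\mathbb Ee^{X_i/2}\le2^{i-1+n_i}$, and Jensen's inequality gives $\mathbb EX_i\le2(i+n_i)$. Therefore

$$\mathbb E\max_u\sum_v(3/2)^{\bar\tau(u,v)}Y_v\le\sum_{i=1}^j(3/2)^i\,\mathbb EX_i=O(N).$$

Markov's inequality now provides $a$. Take $\delta$ from Lemma 7.

Let $F_*$ be a median of $F(Y)$. The sets $\mathcal A^-=\mathcal G_a\cap\{F\le F_*\}$ and $\mathcal A^+=\mathcal G_a\cap\{F\ge F_*\}$ each have probability at least $1/4$. Apply (3) to both with $r=\delta_1\omega$, where $\delta_1\le1$ is a small constant. We may assume $r\ge1$.

With probability at least $1-8e^{-r}$, there are $y^\pm\in\mathcal A^\pm$ that differ from $Y$ coordinatewise by at most $d^\pm$, where each $d^\pm$ is a sum $d'+d''$ as in (3). By Lemma 4, (7) and Cauchy–Schwarz,

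$$\|Kd^\pm\|_\infty\le6\sqrt r\big(\Lambda+c_1\sqrt{6N}\big)+9c_1L_kr=O(\sqrt{\delta_1}\,N).$$

Choose $\delta_1$ so that this is at most $\delta N$. Monotonicity and Lemma 7 give

$$F(Y)\le F(y^-+d^-)\le F_*+\varepsilon N.$$

The coordinatewise minimum $z$ of $Y$ and $y^+$ lies in $\mathcal G_a$, and $y^+\le z+d^+$. Hence

$$F_*\le F(y^+)\le F(z)+\varepsilon N\le F(Y)+\varepsilon N.\qquad∎$$

### 5.3 Short Hazing Periods Are Eliminated

By Theorem 3 the limit $x(\infty)$ exists. Define its hazing period $h_\infty$ as the largest $h\le m$ such that every sequence in its support begins with $D^h$.

**Theorem 9.** *There are $c,c'>0$, depending only on $B$, such that for all $m$, all $\gamma\in(0,1)$ and all $1\le k,j<m$, a uniformly drawn initial state satisfies*

$$\mathbb P\big(x_{D^{k-1}C}(\infty)>0\big)\le c'\exp\big(-c\,2^{m-k}/L_k\big),$$

$$\mathbb P(h_\infty<m-j)\le c'\exp\big(-c\,2^j/L\big).$$

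*Proof.* Using the matrices and the value $N=2^{m-k}$ that belong to round $k$, define

$$\Omega_k=\big\{F_{K'}(Y^{D^{k-1}C})\ge F_K(Y^{D^k})\big\}.$$

Outside $\Omega_k$, Lemma 2(b) gives $x_{D^{k-1}C}(\infty)=0$.

Apply Proposition 8 with $\varepsilon=c_2/5$ to both vectors. A Chernoff bound gives $|Y^{D^{k-1}C}|\ge N/2$ except with probability $e^{-N/6}$. When all three estimates hold, Lemma 5 yields

$$F_{K'}(Y^{D^{k-1}C})\le F_*+\varepsilon N-c_2N/2<F_*-\varepsilon N\le F_K(Y^{D^k}).$$

Thus $\mathbb P(\Omega_k)\le c'\exp(-c2^{m-k}/L_k)$, which proves the first bound.

Since $L_k\le L$, summing gives

$$\mathbb P\Big(\bigcup_{k\le m-j}\Omega_k\Big)=O\big(e^{-c2^j/L}\big).\tag{13}$$

Indeed, for $2^j\ge L$ the sum is dominated by a geometric series, and otherwise the bound is trivial. The second claim follows after enlarging $c'$. ∎

For fixed $\gamma$ the horizon $L$ is bounded, so hazing takes up all but a bounded number of the $m$ rounds, in probability. The theorem also determines how rarely the optimum is reached.

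**Corollary 10.** *Fix $\gamma\in\big(\frac{T-R}{T-P},1\big)$, and let $h$ be the least positive integer with $(R-P)\gamma L_h>T-R$. For $m>h$, the sequence $s^*=D^hC^{m-h}$ has the highest payoff among strict symmetric Nash equilibria. There are $b_1,b_2>0$, depending on $B$ and $\gamma$, such that for all large $m$,*

$$\exp(-b_12^m)\le|\mathrm{BoA}(s^*)|\le\exp(-b_22^m).$$

*Proof.* A sequence whose first $C$ is in round $h'+1$ earns at most $R\gamma^{h'}$ against itself. A mutant defecting in that round earns $T\gamma^{h'}/L_{h'+1}$. Strictness therefore requires $h'\ge h$. As $D^m$ earns $0$, no strict equilibrium earns more than $R\gamma^h=A(s^*,s^*)$.

Let $s$ first differ from $s^*$ in round $i$. By (1), the gap $A(s^*,s^*)-A(s,s^*)$ is at least $-S\gamma^{i-1}/L_i$ if $i\le h$. It equals $\gamma^{i-1}(R\gamma L_h-T+R)/L_i$ if $i>h$. In both cases it is at least $b\gamma^{i-1}$, with $b>0$ independent of $i$ and $m$. So $s^*$ is strict.

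Against any opponent, $s$ and $s^*$ receive the same payoffs in the first $i-1$ rounds of play. Their rows of $A$ therefore differ by at most $c_1\gamma^{i-1}$ in each entry. Hence there is $\delta>0$, independent of $m$, such that $s^*$ is the unique best reply whenever $x_{s^*}\ge1-\delta$. This set lies in the basin and has volume $\delta^{2^m-1}$.

The upper bound is Theorem 9 with $k=h+1$. ∎

## 6 The Distribution of Basins and Its Cost

### 6.1 The Geometric Law

For $0\le n<2^{m-1}$, let $s^{(n)}$ be the sequence whose last action is $C$ and whose first $m-1$ actions spell $n$ in binary, with $D=0$ and $C=1$. Thus

$$s^{(0)}=D\cdots DDDC,\quad s^{(1)}=D\cdots DDCC,\quad s^{(2)}=D\cdots DCDC,\quad s^{(3)}=D\cdots DCCC.$$

The first of these is the last-step cooperator of [1]. Define

$$\lambda=\frac{(T-R)+(P-S)}{R-P}.$$

This is the sum of the two incentives to defect, divided by the gain from mutual cooperation. For the standard payoffs $(T,R,P,S)=(5,3,1,0)$ it equals $3/2$.

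**Theorem 11.** *Fix $T>R>P>S$. For all $m$ and $\gamma$ with $L$ sufficiently large, and all $0\le n\le L\sqrt{\log L}$,*

$$|\mathrm{BoA}(s^{(n)})|=\frac\lambda L\exp\left(-\frac{\lambda n}L+O\Big(\frac{(n/L+\log\log L)^2}{\log L}\Big)\right).\tag{14}$$

*These basins cover all but a fraction $O((\log\log L)^2/\log L)$ of the simplex. The distribution of the limit is within this order, in total variation, of the geometric distribution on $n$ with ratio $e^{-\lambda/L}$.*

*Proof.* **Step 1: restriction to the last rounds.** Put $\beta=\lambda/L$ and $\omega_0=2n/L+c_4\log\log L$. Choose $j$ such that $N=2^j$ lies in $[\omega_0L,2\omega_0L)$. Then $n<N/2$ and $j=O(\log L)$. Since $L\le m$, we have $k=m-j\ge1$ for large $L$.

Let $\Omega=\bigcup_{k'\le k}\Omega_{k'}$. By (13), we can fix $c_4$ so that

$$\mathbb P(\Omega)=O\big((\log L)^{-2}\big),\qquad e^{-\beta N/2}\le1/\log L.\tag{15}$$

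Outside $\Omega$ we have $x_{D^k}\to1$. Whenever $x_{D^k}\to1$, Lemma 2(a) shows that $x$ has the same limit as the replicator trajectory of $K$ from $Y^{D^k}/|Y^{D^k}|$.

We have $L-j\le L_k\le L$ and $\gamma^j\ge1-j/L$, so $\Lambda=RL(1+O(j/L))$. Also $\omega_0=O(\sqrt{\log L})$. Hence Lemma 6 applies with (12), and its $\eta$ is of order $\omega_0^2/\log L$. In particular $\eta=O(1)$.

**Step 2: the index.** The members of $\mathcal S_{D^k}$ ending in $C$ are the sequences $s^{(p)}$ with $0\le p<N/2$. Write $Y_p$ and $I_p$ for their weights and indices. Appendix A shows that the corresponding row of $H$ has sum

$$\text{const}-2\mu p+O(Nj^2/L),\tag{16}$$

where the constant does not depend on $p$. Dividing by $2\Lambda$ and using $\lambda=\mu/R$, we obtain

$$I_p=\text{const}+Y_p-\beta p+O(\omega_0j^2/L).$$

The error is less than $\eta/2$ for large $L$. Put

$$V=\max_{p<N/2,\ p\ne n}(Y_p-\beta p),\qquad\mathcal E^\pm=\{Y_n-\beta n\ge V\pm2\eta\}.$$

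On $\mathcal E^+$ the only leader is $s^{(n)}$, and outside $\mathcal E^-$ it is not a leader. Lemma 6(b) and Step 1 give

$$\mathbb P(\mathcal E^+)-\mathbb P(\mathcal E^+\cap\Omega)-2N^{-2}\le|\mathrm{BoA}(s^{(n)})|\le\mathbb P(\mathcal E^-)+2N^{-2}.\tag{17}$$

**Step 3: the probability of leading.** Let $U=e^{-V}$. By (15),

$$\Sigma:=\sum_{p<N/2,\ p\ne n}e^{-\beta p}=\frac L\lambda\big(1+O(1/\log L)\big).$$

By independence, $\mathbb P(U>z)=\prod_p(1-ze^{-\beta p})_+$, over the same range of $p$. This is at most $e^{-\Sigma z}$. For $z\le1$ it is at least $(1-z)^\Sigma$, because $1-\alpha z\ge(1-z)^\alpha$ for $\alpha\in(0,1]$. Integrating,

$$\mathbb E\min\{U,1\}\ge\frac1{1+\Sigma},\qquad\mathbb EU\le\frac1\Sigma,\qquad\mathbb EU^2\le\frac2{\Sigma^2}.$$

Given all the weights other than $Y_n$, the event $\mathcal E^\pm$ has probability $\min\{1,e^{-\beta n\mp2\eta}U\}$. Therefore

$$\mathbb P(\mathcal E^+)\ge\frac{e^{-\beta n-2\eta}}{1+\Sigma},\qquad\mathbb P(\mathcal E^-)\le\frac{e^{-\beta n+2\eta}}\Sigma.\tag{18}$$

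**Step 4: the earlier rounds.** For each $k'\le k$, the sequence $s^{(n)}$ lies on the defecting side of the race defining $\Omega_{k'}$. By the monotonicity in Lemma 5, the indicator of $\Omega$ is nonincreasing in $Y_n$. The indicator of $\mathcal E^+$ is nondecreasing in $Y_n$. Given the other weights, the two events are therefore negatively correlated. By Cauchy–Schwarz,

$$\mathbb P(\mathcal E^+\cap\Omega)\le e^{-\beta n-2\eta}\,\mathbb E[U\mathbf 1_\Omega]\le e^{-\beta n-2\eta}\,\frac{\sqrt{2\mathbb P(\Omega)}}\Sigma.$$

By (15), this is a fraction $O(1/\log L)$ of the lower bound in (18). So is $2N^{-2}$, because $N\ge L$ and $\beta n\le\lambda\sqrt{\log L}$. Substituting into (17) proves (14).

Finally, the error in the exponent of (14) is bounded over the stated range of $n$. Summing gives

$$\sum_{n\le L\sqrt{\log L}}\Big||\mathrm{BoA}(s^{(n)})|-(1-e^{-\beta})e^{-\beta n}\Big|=O\Big(\frac{(\log\log L)^2}{\log L}\Big).$$

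The geometric distribution has mass at most $e^{-\lambda\sqrt{\log L}}$ outside this range. Since basins are disjoint, the remaining claims follow. ∎

The proof explains why the law is geometric. The selected sequence maximises, up to a small error, its initial weight plus a multiple of its payoff against the uniform population. A player reaches round $i$ with only a fraction $2^{1-i}$ of its opponents, so cooperating in that round has a cost roughly proportional to $2^{-i}$. The total cost of a sequence is then proportional to its value as a binary number. The exponential tail of the initial weights turns this linear cost into a geometric probability.

### 6.2 Hazing and Welfare

The geometric law shows that the scale in Theorem 9 is exact.

**Corollary 12.** *For a uniformly drawn initial state, as $L\to\infty$ and uniformly in $1\le j\le m$,*

$$\mathbb P(h_\infty<m-j)=\exp\big(-\lambda2^{j-1}/L\big)+o(1).$$

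*In particular, $h_\infty=m-\log_2L+O(1)$ in probability.*

*Proof.* The sequence $s^{(n)}$ begins with $D^{m-j}$ exactly when $n<2^{j-1}$. Apply the total variation bound of Theorem 11. ∎

Let $W=x(\infty)^\top Ax(\infty)$ be the population's long-run discounted payoff per round.

**Corollary 13.** *For a uniformly drawn initial state,*

$$\lim_{m\to\infty}\ \sup_{0<\gamma<1}\ \mathbb E\,\big|W-P-(R-P)\gamma^m\big|=0.$$

*Proof.* Since $W$ is bounded, it suffices to prove convergence in probability along any sequence with $m\to\infty$ and $\gamma\to\bar\gamma\in[0,1]$.

If $\bar\gamma<1$, then $L$ is bounded and $\gamma^m\to0$. By Theorem 9, $h_\infty\ge m/2$ with probability tending to one. On that event $|W|\le c_1\gamma^{m/2}\to0$.

If $\bar\gamma=1$, then $L\to\infty$. By Theorem 11, with probability tending to one the limit is a single sequence that ends in $C$ and begins with $D^{m-j}$, where $j=O(\log L)$. Then $R\gamma^{m-1}\le W\le R\gamma^{m-j}$. Hence $|W-R\gamma^m|\le Rj(1-\gamma)\le Rj/L\to0$. ∎

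As $m\to\infty$ and $\gamma\to1$, the payoff of the optimal stable sequence tends to $R$. The payoff that evolution delivers depends on the product $m(1-\gamma)$. It tends to $R$ if $m(1-\gamma)\to0$, and to $P$ if $m(1-\gamma)\to\infty$. If $m(1-\gamma)\to z$, a fraction $e^{-z}$ of the surplus is realised. In all three regimes, with probability tending to one, the population adopts a sequence that eventually cooperates.

### 6.3 Imperfect Restarts

Suppose that play also restarts with probability $\varepsilon\in(0,1)$ after each round of agreement. By the payoff formula in [1], the discounted payoff per round is then (1) with $\gamma$ replaced by $\gamma(1-\varepsilon)$. All our results hold after this substitution. In particular, for a uniformly drawn initial state and $m\to\infty$,

$$W=P+(R-P)\big(\gamma(1-\varepsilon)\big)^m+o(1)$$

in probability. For any fixed error rate, long strategies drive the payoff to that of mutual defection, however patient the agents are.

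## 7 Discussion

Longer strategies make cooperation stable under restarts, but from a uniformly random start the population spends almost all the added length on hazing. At each early round, the sequences that keep defecting beat those that begin to cooperate. Cooperation takes hold only in roughly the last $\log_2L$ rounds, where a sequence meets copies of itself often enough to profit from them. For a designer, the permitted strategy length therefore acts as the length of the hazing period. It should be large, yet small compared with $1/(1-\gamma)$.

Our results have limitations. The volume statements concern the uniform distribution, and a population seeded near an efficient stable sequence will converge to it. The error in Theorem 11 decays slowly, so the theorem does not certify numerical values at the length $m=7$ simulated in [1]. When $L$ stays bounded we control the hazing period and the welfare, but we give no formula for individual basins. We also do not classify all the possible limits in Theorem 3.

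Two directions seem natural. The splitting (5) uses the fact that there are two actions, so the general stage games of [2] need a further idea. It would also be useful to know how strong an initial bias towards cooperation must be to keep the selected hazing period bounded.

## References

[1] B. Russell, C. Leung, P. Turrini. Convergence of replicator dynamics in the repeated Prisoner's Dilemma with restarts. arXiv:2606.18965 (2026).

[2] R. E. Berker, V. Conitzer. Computing optimal equilibria in repeated games with restarts. IJCAI (2024). arXiv:2406.00851.

[3] T. Fujiwara-Greve, M. Okuno-Fujiwara. Voluntarily separable repeated Prisoner's Dilemma. *Review of Economic Studies* 76 (2009).

[4] L. R. Izquierdo, S. S. Izquierdo, F. Vega-Redondo. Leave and let leave: a sufficient condition to explain the evolutionary emergence of cooperation. *Journal of Economic Dynamics and Control* 46 (2014).

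[5] I. Panageas, G. Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. ACM EC (2016).

[6] B. Zhang, J. Hofbauer. Equilibrium selection via replicator dynamics in 2×2 coordination games. *International Journal of Game Theory* 44 (2015).

[7] P. Dal Bó, E. R. Pujals. The evolutionary robustness of forgiveness and cooperation. arXiv:1205.0958.

[8] D. Hirota. Payoff-based certificates for convergence to pure Nash equilibria under replicator dynamics. arXiv:2611.20407 (2026).

[9] D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944 (2026).

[10] A. Collevecchio, H. A. Mimun, M. Quattropani, M. Scarsini. Basins of attraction in two-player random ordinal potential games. arXiv:2407.05460 (2024).

[11] R. Cressman. *Evolutionary Dynamics and Extensive Form Games*. MIT Press (2003).

[12] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press (1998).

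[13] J. Paik, C. Griffin. Completely integrable replicator dynamics associated to competitive networks. arXiv:2211.06501 (2022).

[14] D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, Academic Press (1974).

[15] H. L. Smith. *Monotone Dynamical Systems*. American Mathematical Society (1995).

[16] P. Speissegger. The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik* 508 (1999).

[17] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press (1998).

[18] M. Talagrand. A new isoperimetric inequality and the concentration of measure phenomenon. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1469 (1991).

[19] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis* 1 (1991).

## Appendix A: Additional Derivations

**The matrices (6).** Let $w=D^{k-1}$ and $\tau=\tau(u,v)$. Since $P=0$, the rounds in $w$ contribute nothing to (1). Hence

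$$A(wDu,wDv)=\frac{\gamma^{k-1}}{L_{k+\tau}}\sum_{i=1}^\tau\gamma^iB(u_i,v_i),\qquad A(wCu,wCv)=A(wDu,wDv)+\frac{\gamma^{k-1}R}{L_{k+\tau}}.$$

The off-diagonal blocks are $\sigma_w=\gamma^{k-1}S/L_k$ and $\pi_w=\gamma^{k-1}T/L_k$. Subtracting these as in (5) and multiplying by $L_k\gamma^{1-k}$ gives (6).

**The row sums (16).** In Theorem 11 we have $j=O(\log L)$ and $1-\gamma\le1/L$. For $i\le\tau\le j$ it follows that $\gamma^iL_k/L_{k+\tau}=1+O(j/L)$. Thus, for $u\ne v$,

$$H_{uv}=-S+\sum_{i=1}^{\bar\tau(u,v)}B(u_i,v_i)+O(j^2/L).$$

For $u=v$ the same expression holds with error $O(j)$, by Lemma 4(c).

Among the words $v$ that agree with $u$ before round $i$, exactly $2^{j-i}$ play each action in round $i$. The sum $B(u_i,C)+B(u_i,D)$ equals $T$ if $u_i=D$, and $R+S=T-\mu$ if $u_i=C$. Since $N\ge L$, we obtain

$$\sum_vH_{uv}=-SN+T(N-1)-\mu\sum_{i:\,u_i=C}2^{j-i}+O(Nj^2/L).$$

If $u$ is the suffix of $s^{(p)}$, the last sum equals $2p+1$. This proves (16).
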